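# Optimal Persistent Identifiers in Correlated Block Models with Known Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph matching algorithms link the users of two correlated networks by comparing the networks. We ask how many users can be linked when each network is processed alone, its users receive distinct identifiers, and equal identifiers are linked. We consider two graphs obtained by sampling edges, with a constant probability $s\in(0,1)$, from a Stochastic Block Model with $\Theta(n^\alpha)$ known and equally sized communities, where $0<\alpha<1$.

At logarithmic average degree, the largest expected fraction of users who receive the same identifier in both graphs tends to $s^j/(2-s^j)$, where $j=\lfloor 1/\alpha\rfloor$. Adding $n^\varphi$ random seeds, for a constant $0<\varphi<1$, does not change this limit. At average degree $\Theta(n^\gamma\log n)$ with $0<\gamma<1$, the same formula holds with $j$ given by an explicit extremal problem, and $j$ need not be monotone in $\gamma$. A polynomial time algorithm attains the optimum, and the converse holds for computationally unbounded rules.

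## 1 Introduction

In network deanonymization, an attacker holds two graphs on the same users and tries to recover the correspondence between their vertices. Singhal, Cullina and Kiyavash [18] showed that community labels are valuable side information for this task. Their naive algorithm gives each user a fingerprint, the community degree vector, which is computed from one graph alone. With $n^\alpha$ communities and average degree a large enough multiple of $\log n$, matching each fingerprint to the closest one in the other graph recovers every user.

The two fingerprints of a user are close, but they are almost never equal, so the datasets must still be brought together and compared. Can the same side information produce a fingerprint that is *exactly* the same in both graphs? We call such a fingerprint a persistent identifier. It would act like a passport number that anonymization failed to remove. Two data holders could compute it independently, and anyone who later obtained their tables could link them by a database join, without seeing either graph.

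**Contributions.** We determine the asymptotically optimal expected fraction of users with a persistent identifier. In the model of [18], with logarithmic degree, $\Theta(n^\alpha)$ known communities, $0<\alpha<1$, and a constant sampling parameter $s\in(0,1)$, it is

$$\frac{s^{j}}{2-s^{j}},\qquad j=\lfloor 1/\alpha\rfloor .$$

This value does not depend on the constants in the edge probabilities. In particular, it stays below one even when comparison recovers every user.

We solve the problem more generally for average degree $\Theta(n^\gamma\log n)$, $0\le\gamma<1$, with either no seeds or $\Theta(n^\varphi)$ random seeds, $0<\varphi<1$. The formula is unchanged, and $j$ becomes the least number of edges in a pattern that occurs at almost every user but whose labels single that user out. The optimal algorithm hashes the labelled copies of this pattern.

The main work is the converse, since a rule may depend on the whole graph in an arbitrary way. We show that when two rules agree on an identifier, they have, up to a small error probability, implicitly agreed on a set of edges present in both graphs. Distinctness of the identifiers forces this set to have at least $j$ edges. A correlation inequality then gives the exact constant.

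Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the algorithm and the converse. Section 5 evaluates the optimum in several regimes, and Section 6 lists open questions.

## 2 Literature Review

For correlated Erdős–Rényi graphs, Mao et al. [12] gave a polynomial time matching algorithm that works above a constant correlation threshold. Mossel and Xu [13] showed that, at logarithmic degree above the connectivity threshold of the intersection graph, $n^\epsilon$ seeds suffice at any constant correlation. For two balanced communities, Rácz and Sridhar [15] found the exact matching threshold, and Chai and Rácz [5] gave an efficient algorithm at large enough constant correlation. Yang et al. [21] studied efficient matching with known community labels. All of these methods compare the two graphs.

When $s=1$, our problem is canonical labelling, which Babai, Erdős and Selkow [1] solved for dense random graphs. Dai et al. [7] analyzed that scheme under noise. Their guarantee requires $s\to1$, and their last step is again a search for the closest signature. We know of no earlier result on the optimum with community labels.

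Agreement without communication has been studied for sources with aligned coordinates. Witsenhausen's maximal correlation argument [20] limits the probability of agreeing on an unpredictable value to $s+o(1)$ for the sources considered here. Bogdanov and Mossel [3] and Chan et al. [6] obtained sharp exponents for uniformly distributed strings, over binary and large alphabets respectively.

The closest work is that of Bavarian et al. [2]. They proved that Broder's MinHash [4], which succeeds with probability about $s/(2-s)$, is optimal when each party *must output an element of its own set*. Our Lemma 5 extends their bound from elements to overlapping subsets, and our Theorem 2 removes the restriction on the output.

We borrow several tools. Our algorithm is MinHash applied to labelled subgraphs, a device also used for molecular fingerprints [14]. Its analysis uses the standard second moment method for rooted subgraphs [16, 19]. The idea that stable events are explained by small sets which boost their probability is due to Friedgut and Bourgain [8]. Lemmas 2 and 3 are versions of the global hypercontractivity and noise sensitivity theorems of Keevash et al. [11]. We include their short proofs because our edge probabilities are unequal.

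## 3 The Persistent Identifier Problem

### 3.1 Stochastic Block Model

Fix constants $\alpha,\gamma\in[0,1)$ and $a\ge b>0$. The vertex set $[n]$ is divided into $K=\Theta(n^\alpha)$ communities of size $N=n/K$. The underlying graph $G$ has independent edges, with probabilities

$$p=a\,\frac{n^\gamma\log n}{n}\ \text{ within a community},\qquad q=b\,\frac{n^\gamma\log n}{n}\ \text{ between communities}.$$

The model of [18] is the case $\gamma=0$, $\alpha>0$.

### 3.2 Problem Formulation

**Generating Correlated Graphs.** Fix $s\in(0,1)$. Each of $G_1$ and $G_2$ keeps each edge of $G$ with probability $s$, and all these choices are independent.

**Modeling the Side Information.** The community labels are known in both graphs. There is also a fixed set of $\Phi$ seeds, where either $\Phi=0$ or $\Phi=\Theta(n^\varphi)$ for a constant $\varphi\in(0,1)$. We assume that at most half of each community consists of seeds, which holds with high probability for uniformly random seeds.

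Vertices that are not seeds are called *ordinary*. The *color* of an ordinary vertex is its community, and each seed has a color of its own. The graphs are anonymized by independent, uniformly random, color preserving permutations $\sigma_1$ and $\sigma_2$.

**Modeling the Attacker.** The attacker consists of two parties, and party $i$ sees $\sigma_iG_i$ and the colors. It applies a *rule* $f_i$, which assigns distinct identifiers from a countable set to the $n$ vertices. The rules may use unlimited computation, as well as shared randomness that is independent of the data. User $v$ is *persistent* if

$$f_1(\sigma_1G_1)(\sigma_1v)=f_2(\sigma_2G_2)(\sigma_2v).$$

Let $A_n$ be the supremum, over all pairs of rules, of the expected fraction of persistent users.

*Remark 1.* The law of $(G_1,G_2)$ is invariant under color preserving permutations. Hence $A_n$ is unchanged if only $G_2$ is anonymized, as in [18].

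### 3.3 Patterns

A *pattern* is a finite graph $H$ with a root $o$, in which each vertex is marked as ordinary or as a seed. The root is ordinary. If $\Phi=0$, all vertices are ordinary.

For $U\subseteq V(H)$, let $\mathrm{in}(U)$ be the number of edges with both ends in $U$, and let $\mathrm{inc}(U)$ be the number with at least one end in $U$. Let $w(U)$ be the number of ordinary vertices in $U$ plus $\varphi$ times the number of seeds in $U$. We call $H$ *common* if

$$w(U)\ge(1-\gamma)\,\mathrm{in}(U\cup\{o\})\quad\text{for all }U\subseteq V(H)\setminus\{o\}.\tag{1}$$

We call $H$ *identifying* if

$$(1-\alpha)|U|<(1-\gamma)\,\mathrm{inc}(U)\quad\text{for all sets }U\text{ of ordinary vertices with }o\in U.\tag{2}$$

Let $j$ be the least number of edges in a pattern that is both common and identifying. By (2), $j\ge1$. If there is no such pattern, we put $j=\infty$ and $s^j=0$.

An *embedding* of $H$ is an injection $\psi:V(H)\to[n]$ that maps seeds to seeds and ordinary vertices to ordinary vertices. It is *rooted at* $\psi(o)$, and it *lies in* a graph if that graph contains $\psi(E(H))$. Its *signature* is the list of the colors of $\psi(u)$, indexed by $u\in V(H)$. It is *rainbow* if these colors are distinct.

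## 4 Persistent Identifiers with Side Information

### 4.1 The Pattern Hashing Algorithm

Suppose that $\alpha>0$. Then $j$ is finite, as Proposition 1 in Section 5 shows by an independent construction. Among the common and identifying patterns with $j$ edges, let $H$ have the fewest vertices. Each party runs the following algorithm.

---
**Algorithm 1** Pattern Hashing (party $i$)

**Require:** a colored graph, the pattern $H$, a shared uniformly random order on signatures

1. For each ordinary vertex $v$, list the rainbow embeddings of $H$ that are rooted at $v$ and lie in the graph.
2. If the list is not empty, let the *key* of $v$ be the earliest of their signatures.
3. If $v$ has a key that no other vertex has, use it as the identifier of $v$.
4. Give each seed its color as its identifier, and give each remaining vertex $v$ the identifier $(i,v)$.
---

Since $H$ is fixed, the algorithm runs in polynomial time. We first show that the minimality of $H$ strengthens (2).

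**Lemma 1.** *The inequality in (2) holds for every nonempty set $U$ of ordinary vertices of $H$.*

*Proof.* Suppose that it fails for such a set $U$. Then $o\notin U$, and the pattern $H-U$ is common. Let $U'$ be a set of ordinary vertices of $H-U$ that contains $o$. Applying (2) to $U\cup U'$ gives

$$(1-\alpha)(|U|+|U'|)<(1-\gamma)\big(\mathrm{inc}_H(U)+\mathrm{inc}_{H-U}(U')\big).$$

Since $(1-\alpha)|U|\ge(1-\gamma)\,\mathrm{inc}_H(U)$, we get $(1-\alpha)|U'|<(1-\gamma)\,\mathrm{inc}_{H-U}(U')$. So $H-U$ is also identifying, which contradicts the choice of $H$. ∎

**Theorem 1.** *If $\alpha>0$, the expected fraction of persistent users under Algorithm 1 is at least $s^j/(2-s^j)-o(1)$.*

*Proof.* Keys do not depend on vertex names, so we may ignore $\sigma_1$ and $\sigma_2$. Fix an ordinary vertex $v$. All estimates below are uniform in $v$.

Let $R$, $R_1$ and $R_2$ be the sets of rainbow embeddings rooted at $v$ that lie in $G$, $G_1$ and $G_2$. Put $V'=V(H)\setminus\{o\}$. Since $K\to\infty$,

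$$\nu:=\mathbb E|R|=\Theta\big(n^{w(V')}q^j\big),\qquad \mathbb E|R_i|=s^j\nu,\qquad \mathbb E|R_1\cap R_2|=s^{2j}\nu.$$

Each of $|R_1|$, $|R_2|$ and $|R_1\cap R_2|$ counts embeddings in a graph with independent edges. Only pairs $\psi,\psi'$ with a common edge contribute to its variance.

Given $\psi$, classify $\psi'$ by the set $U$ of vertices in $V'$ that it maps into the image of $\psi$. Put $m=\mathrm{in}(U\cup\{o\})$. Then $m\ge1$, and at least $j-m$ edges of $\psi'$ are not edges of $\psi$. There are $O(n^{w(V')-w(U)})$ choices of $\psi'$. By (1), this class contributes

$$O\big(\nu\, n^{w(V')-w(U)}q^{j-m}\big)=O\Big(\frac{\nu^2}{n^{w(U)}q^m}\Big)=O\Big(\frac{\nu^2}{\log n}\Big).$$

Chebyshev's inequality now gives, in probability,

$$|R_1\cap R_2|/\nu\to s^{2j},\qquad |R_1\cup R_2|/\nu\to2s^j-s^{2j}.\tag{3}$$

Call $\psi\in R$ *ambiguous* if another embedding $\psi'$, with any root, lies in $G$ and has the same signature. The set $U$ on which $\psi$ and $\psi'$ differ is a nonempty set of ordinary vertices. Since $\psi$ is rainbow, $\psi'(U)$ avoids the image of $\psi$. Hence, given that $\psi$ lies in $G$, it is ambiguous with probability at most

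$$\sum_{U}N^{|U|}p^{\mathrm{inc}(U)}=o(1),$$

by Lemma 1. The number $B$ of ambiguous members of $R$ therefore satisfies $\mathbb EB=o(\nu)$.

Now condition on the graphs. The earliest signature occurring in $R_1\cup R_2$ is uniform over at most $|R_1\cup R_2|$ possibilities. Suppose that it belongs to an unambiguous member of $R_1\cap R_2$. Then it is the key of $v$ in both graphs and the key of no other vertex, so $v$ is persistent.

When $R_1\cup R_2$ is not empty, this happens with conditional probability at least $(|R_1\cap R_2|-B)/|R_1\cup R_2|$. By (3), this ratio tends to $s^j/(2-s^j)$ in probability. Taking expectations and averaging over $v$ proves the theorem. ∎

### 4.2 Agreement on Correlated Sets

The first part of the converse does not involve graphs. In this subsection, $G$ is a random subset of a finite set $\Omega$ with independent elements, and $G_1,G_2$ are sampled from $G$ as before. Let $X$ have the common law of $G_1$ and $G_2$. We assume that $\mu_e:=P(e\in X)\in(0,1/2]$, and we write $\mu_T=\prod_{e\in T}\mu_e$.

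Party $i$ outputs a value $L_i$ from a finite set. Given $(G,G_1,G_2)$, the outputs are independent, and $L_i=\ell$ with probability $g_{i,\ell}(G_i)$. Thus $g_{i,\ell}\ge0$ and $\sum_\ell g_{i,\ell}=1$.

**Cores.** Fix an integer $r\ge1$ and a number $0<\delta\le4^{-r}$. Define $\delta_r=\delta$ and $\delta_{t-1}=\delta_t^3$ for $1\le t\le r$. A set $T\subseteq\Omega$ is *heavy* for $\ell$ if $|T|\le r$ and

$$\max_{i=1,2}\ \mathbb E\big[g_{i,\ell}(X)\mid T\subseteq X\big]\ge\delta_{|T|}.$$

A *core* of $\ell$ is a heavy set for $\ell$ that is minimal under inclusion. It may be empty. The thresholds fall quickly so that losing any element of a core makes the output $\ell$ much less likely.

We will use the following consequence of $\mu_e\le1/2$. For $u\ge0$, $T\subseteq S$ and $|S|\le r$,

$$\mathbb E[u(X)\mid X\cap S=T]\le2^r\,\mathbb E[u(X)\mid T\subseteq X].\tag{4}$$

**Fourier Expansion.** Let $\chi_e(X)=(\mathbf 1(e\in X)-\mu_e)/\sqrt{\mu_e(1-\mu_e)}$. The products $\chi_F=\prod_{e\in F}\chi_e$ form an orthonormal basis, and we write $u=\sum_F\hat u(F)\chi_F$. Checking on this basis gives

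$$\sum_{F\supseteq S}\hat u(F)\chi_{F\setminus S}(X)=\prod_{e\in S}\sqrt{\mu_e(1-\mu_e)}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\,u\big((X\setminus S)\cup T\big).\tag{5}$$

For $u$ with values in a Euclidean space, define

$$\tilde u=\sum_F2^{-|F|}\hat u(F)\chi_F,\qquad I_S(u)=\sum_{F\supseteq S}\|\hat u(F)\|^2.$$

**Lemma 2** (cf. [11, Theorem 3.4])**.** $\ \mathbb E\|\tilde u\|^4\le\sum_{S\subseteq\Omega}I_S(u)^2/\mu_S$.

*Proof.* We have $\mathbb E\chi_e^4\le1/\mu_e$, and so $|\mathbb E\chi_e^3|\le\mu_e^{-1/2}$. For vectors $x$ and $y$, expansion and the AM–GM inequality give

$$\mathbb E\big\|x+\tfrac12\chi_ey\big\|^4\le\|x\|^4+\tfrac32\|x\|^2\|y\|^2+\frac{\|x\|\|y\|^3}{2\sqrt{\mu_e}}+\frac{\|y\|^4}{16\mu_e}\le\big(\|x\|^2+\|y\|^2\big)^2+\frac{\|y\|^4}{\mu_e}.$$

We use induction on $|\Omega|$. The case $\Omega=\emptyset$ is trivial. Write $u=x+\chi_ey$, where the functions $x$ and $y$ do not depend on $e$. The inequality above yields

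$$\mathbb E\|\tilde u\|^4\le\mathbb E\|(\tilde x,\tilde y)\|^4+\mu_e^{-1}\,\mathbb E\|\tilde y\|^4.$$

The induction hypothesis for the function $(x,y)$ gives the terms with $e\notin S$. For the function $y$, it gives the terms with $e\in S$. ∎

The next lemma shows that the parties rarely agree without a core.

**Lemma 3.** $\ P(L_1=L_2\text{ and }G_1\text{ contains no core of }L_1)\le s^r+2^r\delta^{1/8}$.

*Proof.* Let $u_\ell(X)=g_{1,\ell}(X)\,\mathbf 1(X\text{ contains no core of }\ell)$. For $|T|\le r$ we have $\mathbb E[u_\ell\mid T\subseteq X]\le\delta$. Indeed, if $T$ is heavy, it contains a core and this expectation is zero. Otherwise the expectation is less than $\delta_{|T|}$.

By (4), (5), the Cauchy–Schwarz inequality and $u_\ell^2\le u_\ell$, it follows that

$$I_S(u_\ell)\le8^r\delta\,\mu_S\quad\text{for }|S|\le r.$$

Let $h_\ell=\sum_{|F|\le r}\hat u_\ell(F)\chi_F$. Lemma 2 gives

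$$\mathbb E\tilde h_\ell^4\le8^r\delta\sum_SI_S(h_\ell)\le16^r\delta\,\mathbb Eh_\ell^2\le16^r\delta\,\mathbb Eu_\ell.$$

By Hölder's inequality,

$$2^{-r}\,\mathbb Eh_\ell^2\le\mathbb E[u_\ell\tilde h_\ell]\le(\mathbb Eu_\ell)^{3/4}(16^r\delta\,\mathbb Eu_\ell)^{1/4}.$$

Summing over $\ell$, we obtain $\sum_\ell\mathbb Eh_\ell^2\le4^r\delta^{1/4}$.

The correlation of $\chi_e(G_1)$ and $\chi_e(G_2)$ is $\rho_e=(s-\mu_e)/(1-\mu_e)\in[0,s]$. The probability in the lemma equals

$$\sum_\ell\mathbb E\big[u_\ell(G_1)g_{2,\ell}(G_2)\big]=\sum_{\ell,F}\hat u_\ell(F)\,\hat g_{2,\ell}(F)\prod_{e\in F}\rho_e.$$

By Parseval's identity, both $\sum_{\ell,F}\hat u_\ell(F)^2$ and $\sum_{\ell,F}\hat g_{2,\ell}(F)^2$ are at most one. By Cauchy–Schwarz, the terms with $|F|\le r$ contribute at most $2^r\delta^{1/8}$, and the other terms contribute at most $s^r$. ∎

Next we show that there are few cores, and that parties who agree usually see the same ones.

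**Lemma 4.** *For $0\le t\le r$,*

$$\sum_\ell\ \sum_{\substack{T\text{ a core of }\ell\\|T|=t}}\mu_T\le\frac{2^{r+3}}{\delta_t^2}.\tag{6}$$

*Moreover, the probability that $L_1=L_2$ and some core of $L_1$ is contained in exactly one of $G_1,G_2$ is at most $16r4^r\delta$.*

*Proof.* Let $T$ be a core of $\ell$ with $|T|=t$. By minimality and (4),

$$\mathbb E[g_{i,\ell}\mid X\cap T=T']\le2^r\delta_t^3\quad\text{for }T'\subsetneq T\text{ and }i=1,2.\tag{7}$$

Choose $i$ with $\mathbb E[g_{i,\ell}\mid T\subseteq X]\ge\delta_t$, and take expectations in (5) with $S=T$ and $u=g_{i,\ell}$. The alternating sum has mean at least $\delta_t-4^r\delta_t^3\ge\delta_t/2$. Hence

$$\hat g_{i,\ell}(T)^2\ge2^{-r-2}\delta_t^2\,\mu_T.$$

Since $\sum_{i,\ell,T}\hat g_{i,\ell}(T)^2\le2$, this proves (6).

The set $G_2\setminus T$ is independent of $(G_1\cap T,G_2\cap T)$. So (7) gives

$$P(T\subseteq G_1,\ T\not\subseteq G_2,\ L_2=\ell)\le2^r\delta_t^3\,\mu_T.$$

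By (6), the sum of these probabilities over all $\ell$ and all nonempty cores $T$ of $\ell$ is at most $\sum_{t=1}^r8\cdot4^r\delta_t\le8r4^r\delta$. The same bound holds with the parties exchanged. ∎

The last ingredient bounds the probability of agreeing on a subset.

**Lemma 5.** *Let $k\ge1$, and let $W_1\subseteq G_1$ and $W_2\subseteq G_2$ be random sets that are independent given $G$. Then*

$$P(W_1=W_2,\ |W_1|\ge k)\le\frac{s^k}{2-s^k}.$$

*Proof.* Condition on $G$, and put $\theta=s^k$. Let $x_1\ge x_2\ge\cdots$ be the probabilities $P(W_1=T)$ for $|T|\ge k$, followed by zeros. Define $y_1\ge y_2\ge\cdots$ in the same way for $W_2$.

The events $\{T\not\subseteq G_1\}$ are decreasing in $G_1$, and each has probability at least $1-\theta$. Harris' inequality [10] states that decreasing events in a product measure are positively correlated. Since $W_1\subseteq G_1$, it gives

$$x_1+\dots+x_m\le1-(1-\theta)^m=z_1+\dots+z_m,\qquad\text{where } z_m=\theta(1-\theta)^{m-1}.$$

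The same holds for $y$. By the rearrangement inequality, the probability in the lemma is at most $\sum_mx_my_m$. All three sequences are nonnegative and nonincreasing, so summation by parts gives

$$\sum_mx_my_m\le\sum_mz_my_m\le\sum_mz_m^2=\frac{\theta}{2-\theta}.\qquad∎$$

**Theorem 2.** *For $k\ge1$, let $\mathcal E_k$ be the event that $G_1$ contains a core of $L_1$ with fewer than $k$ elements. Then*

$$P(L_1=L_2)\le\frac{s^k}{2-s^k}+P(\mathcal E_k)+\eta,\qquad\text{where }\eta=s^r+2^r\delta^{1/8}+16r4^r\delta.$$

*Proof.* Let $W_i$ be the union of the cores of $L_i$ that are contained in $G_i$. The sets $W_1$ and $W_2$ are independent given $G$. Suppose that $L_1=L_2$, and that neither $\mathcal E_k$ nor the events of Lemmas 3 and 4 occur. Then $W_1=W_2$ and $|W_1|\ge k$. Lemma 5 completes the proof. ∎

The error $\eta$ can be made arbitrarily small by choosing first $r$ and then $\delta$, independently of $\Omega$ and of the rules. The case $k=1$ is of separate interest.

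**Corollary 1.** *For every $s\in(0,1)$ and $\epsilon>0$, there is a $\delta_0>0$ with the following property. In the setting of this subsection, if $P(L_i=\ell)<\delta_0$ for all $i$ and $\ell$, then $P(L_1=L_2)\le s/(2-s)+\epsilon$.*

*Proof.* Choose $r$ and $\delta$ so that $\eta\le\epsilon$, and let $\delta_0$ be the resulting threshold. The empty set is not heavy for any $\ell$, so $\mathcal E_1$ cannot occur. ∎

Thus the bound of [2] holds asymptotically for every way of extracting an unpredictable common value, whether or not the outputs are elements of the sets.

### 4.3 Optimality of Pattern Hashing

We return to graphs, with $\Omega$ the set of vertex pairs and $n$ large enough that $p\le1/2$. By conditioning on their randomness, we may assume that the rules are deterministic. For each ordinary vertex $v$, we apply Section 4.2 with

$$L_i^v=f_i(\sigma_iG_i)(\sigma_iv),\qquad g^v_{i,\ell}(X)=P_\sigma\big(f_i(\sigma X)(\sigma v)=\ell\big).$$

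We call the resulting cores the cores of $(v,\ell)$, and we write $\mathcal E_k^v$ for the event in Theorem 2.

Two properties of these functions are needed. First, for every color preserving permutation $\tau$, we have $g^{\tau v}_{i,\ell}(\tau X)=g^v_{i,\ell}(X)$. Hence $\tau$ maps cores of $(v,\ell)$ to cores of $(\tau v,\ell)$. Second, identifiers are distinct, so

$$\sum_vg^v_{1,\ell}(X)\le1\quad\text{for all }X\text{ and }\ell.\tag{8}$$

**Lemma 6.** *Fix $r$, $\delta$ and an integer $1\le k\le j$. The average of $P(\mathcal E_k^v)$ over the ordinary vertices is $o(1)$, uniformly over the rules.*

*Proof.* An edge set $T$ and a root $v$ define a pattern, whose vertices are $v$ and the endpoints of $T$. Only boundedly many patterns arise from sets with fewer than $k$ edges. Fix one of them, $H$, and let $C$ be the set of ordinary vertices in one community. It suffices to prove that

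$$\sum_{v\in C}P\big(G_1\text{ contains a core of }(v,L_1^v)\text{ with pattern }H\big)=o(N).\tag{9}$$

Since $H$ has fewer than $j$ edges, it violates (1) or (2).

Suppose that a set $U$ violates (1). Then the expected number of embeddings of $H[U\cup\{o\}]$ that are rooted at $v$ and lie in $G_1$ is $O(n^{w(U)}p^{\mathrm{in}(U\cup\{o\})})=o(1)$. This gives (9).

Suppose instead that a set $U$ violates (2). Then

$$M:=N^{|U|}q^{\mathrm{inc}(U)}\to\infty.$$

If $\mathrm{inc}(U)\ge1$, this follows from the factor $\log n$ in $q$. Otherwise it follows from $N\to\infty$.

Two embeddings with the same signature differ by a color preserving permutation. So whether $\psi(E(H))$ is a core of $(\psi(o),\ell)$ depends only on $\ell$ and on the signature $\kappa$ of $\psi$. Call $(\kappa,\ell)$ *active* if this holds and $\psi(o)\in C$.

Let $m(\kappa)$ be the expected number of embeddings with signature $\kappa$ that lie in $G_1$. Each pair $(v,T)$ comes from at most $|V(H)|!$ embeddings. Summing (6) over $v\in C$ therefore gives

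$$\sum_{(\kappa,\ell)\text{ active}}m(\kappa)=O(N).\tag{10}$$

Let $m'(\kappa)$ be the expected number of embeddings of $H-U$ that lie in $G_1$ and have the colors prescribed by $\kappa$. If $U=V(H)$, put $m'(\kappa)=1$. Each embedding of $H-U$ with these colors extends to at least $(N/2-|V(H)|)^{|U|}$ embeddings with signature $\kappa$. Each extension needs $\mathrm{inc}(U)$ further edges, which are independently present with probability at least $sq$. Hence

$$m'(\kappa)=O\big(m(\kappa)/M\big).\tag{11}$$

Let $\Lambda$ be the random set of identifiers $\ell$ such that, for some active pair $(\kappa,\ell)$, an embedding with signature $\kappa$ lies in $G_1$. For a given $\kappa$, such an embedding exists with probability at most $m'(\kappa)$. So (10) and (11) give $\mathbb E|\Lambda|=O(N/M)$.

The event in (9) implies that $L_1^v\in\Lambda$. By (8), the left side of (9) is at most

$$\mathbb E\sum_{\ell\in\Lambda}\sum_{v\in C}g^v_{1,\ell}(G_1)\le\mathbb E|\Lambda|=o(N).\qquad∎$$

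**Theorem 3.** *In the model of Section 3, $\limsup A_n\le s^j/(2-s^j)$. If $\alpha>0$, then*

$$\lim_{n\to\infty}A_n=\frac{s^j}{2-s^j},$$

*and Algorithm 1 attains this limit.*

*Proof.* The seeds form a vanishing fraction of the users. For every integer $1\le k\le j$, Theorem 2 and Lemma 6 therefore give

$$\limsup A_n\le \frac{s^k}{2-s^k}+\eta.$$

Let $\eta\to0$. Then take $k=j$, or let $k\to\infty$ if $j=\infty$. Theorem 1 gives the lower bound. ∎

## 5 Evaluation of the Optimum

Theorem 3 reduces the value of the side information to the single integer $j$. We now compute it in three regimes.

### 5.1 Effect of Number of Communities

**Corollary 2.** *Let $\gamma=0$, with or without seeds. Then $j=\lfloor1/\alpha\rfloor$ if $\alpha>0$, and $j=\infty$ if $\alpha=0$.*

*Proof.* Consider a common and identifying pattern whose root component has $h+1$ vertices. This component has at least $h$ edges. Apply (1) to its $h$ non-root vertices. Since $\varphi<1$, the component has no seeds and exactly $h$ edges. Applying (2) to the whole component gives $(1-\alpha)(h+1)<h$, that is, $\alpha(h+1)>1$. This is impossible if $\alpha=0$, and otherwise it means that $h\ge\lfloor1/\alpha\rfloor$.

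Conversely, take a path on ordinary vertices with $h=\lfloor1/\alpha\rfloor$ edges, rooted at one end. It satisfies (1) because it has no cycle. Every proper subset $U$ of its vertices has $\mathrm{inc}(U)\ge|U|$, and the full vertex set satisfies (2) because $\alpha(h+1)>1$. ∎

In the model of [18], an optimal identifier is thus the sequence of community labels along one short path from the user. For $s=1/2$, the optimal fraction is $1/3$ when $\alpha>1/2$, it is $1/7$ when $1/3<\alpha\le1/2$, and it is $1/15$ when $1/4<\alpha\le1/3$.

### 5.2 Effect of Density

At polynomial degree, patterns with cycles can be better than paths.

**Proposition 1.** *Let $\alpha>0$ and $\Phi=0$. Then $j$ is the least positive integer $m$ for which some integer $h\ge1$ satisfies*

$$m\le\binom{h+1}{2}\qquad\text{and}\qquad(1-\alpha)(h+1)<(1-\gamma)m\le h.\tag{12}$$

*In particular, $j$ is finite whenever $\alpha>0$, with or without seeds.*

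*Proof.* A common and identifying pattern with $h+1$ vertices and $m$ edges satisfies (12). To see this, take $U=V(H)\setminus\{o\}$ in (1) and $U=V(H)$ in (2).

Conversely, suppose that (12) holds. Replacing $h$ by $\min(h,m)$ preserves (12), so we may assume that $h\le m$. Ruciński and Vince [16] proved that whenever $1\le h\le m\le\binom{h+1}2$, there is a *strongly balanced* graph with $h+1$ vertices and $m$ edges. This means that any $t+1$ of its vertices span at most $mt/h$ edges.

Root such a graph at any vertex. Then (1) follows from $(1-\gamma)m\le h$. For $U\ne V(H)$, the complement of $U$ spans at most $m(h-|U|)/h$ edges. Hence $\mathrm{inc}(U)\ge m|U|/(h+1)$ for every $U$, and (2) follows from (12).

Finally, (12) holds for large $h$ and $m=\lfloor h/(1-\gamma)\rfloor$. Patterns without seeds remain available when $\Phi>0$. ∎

The optimum need not be monotone in the density. The table gives the values from (12) for $\alpha=0.35$ and no seeds.

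| $\gamma$ | $j$ | An optimal pattern | $\lim A_n$ for $s=0.9$ |
|---|---|---|---|
| $0$ | 2 | path | 0.681 |
| $1/5$ | 5 | 5-cycle | 0.419 |
| $1/3$ | 3 | triangle | 0.574 |

### 5.3 Effect of Seeds

At logarithmic degree, Theorem 3 and Corollary 2 show that $n^\varphi$ seeds do not change the limit. In particular, with a bounded number of communities, $A_n\to0$ even with $n^{0.99}$ seeds. In contrast, $n^{0.01}$ communities and no seeds give a positive limit. This differs from matching by comparison, where a small power of $n$ seeds can suffice [13].

At polynomial degree, seeds can reduce $j$. The answer is simplest when almost every user is adjacent to many seeds.

**Corollary 3.** *If $\Phi=\Theta(n^\varphi)$ with $\varphi\ge1-\gamma$, then $j=\lfloor(1-\alpha)/(1-\gamma)\rfloor+1$.*

*Proof.* Taking $U=\{o\}$ in (2) shows that the root has at least this many edges. A star with this many edges, centered at the root and with seeds as leaves, satisfies (1) and (2). ∎

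In the second row of the table, $n^{4/5}$ seeds reduce $j$ from 5 to 1.

## 6 Conclusions

We determined the limiting fraction of users who can be given persistent identifiers when $\Theta(n^\alpha)$ communities are known, $0<\alpha<1$, the sampling parameter is constant, and the average degree is $\Theta(n^\gamma\log n)$ with $0\le\gamma<1$. The result has two consequences for privacy in this model. Releasing the community labels lets a positive fraction of users be linked by a plain database join. On the other hand, independent edge sampling limits this fraction to $s^j/(2-s^j)$, whatever the attacker's computing power. This limit does not apply to attackers who compare the graphs.

Several questions remain open. One is the optimum when each user may receive a fixed number of identifiers, and a single common one suffices for a link. Another is the optimum when the identifiers must be exactly $1,\dots,n$, for which Theorem 3 gives only an upper bound. Theorem 3 is also only an upper bound when there are boundedly many communities, seeds are present, and the degree is polynomial. Finally, Gács and Körner [9] initiated the study of common information for general sources, and it would be interesting to know which other sparse sources admit an exact bound like Corollary 1.
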